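# Radar Phase Retrieval from Finitely Many FrFT Angles: Five Generic Ambiguity Cuts Determine a Nonvanishing Piecewise Analytic Pulse

Claude

*Autonomous unpublished manuscript*

**Abstract**—The ambiguity function (AF) describes how well a radar waveform separates targets in delay and Doppler. Its magnitude along a line through the origin, called a *cut*, is what one angle contributes to phase retrieval from the fractional Fourier transform (FrFT)-based AF. We prove that a fixed number of cuts determines broad classes of continuous-time pulses, whatever their time-bandwidth product. Any five distinct cuts other than the zero-delay cut determine, among analytic pulses, every analytic pulse that is nonzero at its endpoints. For every piecewise analytic pulse bounded away from zero, almost every choice of five cuts determines it among all time-limited signals that are analytic near their endpoints. If this pulse also has a constant envelope and its two ends mirror each other up to modulation, adding the zero-delay cut determines it among *all* finite-energy signals. The last case covers linear FM, symmetric nonlinear FM, phase-coded, and frequency-hopping pulses. The results assume exact data, hold up to trivial ambiguities, and have band-limited counterparts.

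## I. Introduction

Since Woodward [1], radar waveforms have been judged by their *ambiguity function* (AF). Wilcox [2] and Bueckner [3] raised the inverse question of how far the AF magnitude determines the waveform. De Buda [4] studied this phase retrieval (PR) problem for Hermite signals, and Jaming [5] for time-limited signals. Bonami, Garrigós, and Jaming [6] proved uniqueness for almost all Hermite signals and for most trains of short rectangular pulses. These results use the entire two-dimensional AF surface.

The *fractional Fourier transform* (FrFT) rotates the delay-Doppler plane [7]. The FrFT intensity at one angle is therefore equivalent to the *complex* AF on one line through the origin. Jaming [8] showed that compactly supported signals are determined by the intensities at a suitable infinite set of angles. On the other hand, certain finite sets of angles fail to determine all finite-energy signals up to a constant phase [9], and Fang and Hou [10] recently proved that every finite set fails.

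Pinilla, Mishra, and Sadler [11] based their *WaveMax* method on the FrFT-based AF, which retains only the *magnitude* of the AF on each line. The phase is thus lost twice. Their experiments recover linear and nonlinear frequency modulated (LFM/NLFM) pulses after many angles are discarded. Their guarantees, like those for the conventional AF in [12], concern almost all vectors of a finite length; see [13] for a recent convex treatment of that discrete model. Such statements do not apply to a prescribed waveform, and they do not say how many angles a continuous-time pulse needs.

In this paper, we show that five angles suffice for two large classes of pulses with analytic edges. For the standard constant-envelope pulses, a sixth angle removes every prior assumption on the competing signal, including finite duration. Within each class, the results hold for *every* pulse. This matters because symmetric waveforms such as LFM are exactly where the linearized problem degenerates.

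Our proofs start at the largest delay and work inward from both ends of the pulse. This idea appears in the Volterra-equation analyses of defocused images [14], [15] and in the discrete recursions of [12], [16]. The new ingredients are a rigidity lemma that separates the two edges using only five Doppler coefficients, a continuation argument that crosses all degenerate delays, and an edge regularity result for arbitrary competitors.

The next section defines the measurements. Section III states the results, and Section IV derives them from three propositions proved in the appendices. Section V gives examples, and Section VI concludes.

We write $\overline z$ for the complex conjugate and $i=\sqrt{-1}$. Functions that agree almost everywhere (a.e.) are identified. A function is *analytic on a closed interval* if it extends to a complex-valued real-analytic function on a neighborhood of that interval. We set $\|U\|_h=\sup_{0<s\le h}|U(s)|$. The letter $C$ denotes positive constants that may change between lines.

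## II. Desiderata for Radial AF Cuts

For $x\in L^2(\mathbb R)$, the AF is
$$A_x(\tau,\nu)=\Big|\int x(t)\overline{x(t-\tau)}e^{-2\pi i\nu t}dt\Big|^2 .$$
Its *cut* at the angle $\alpha\in[0,\pi)$ is
$$A_x^{\alpha}(\zeta)=A_x(-\zeta\sin\alpha,\zeta\cos\alpha),\qquad \zeta\in\mathbb R. \tag{1}$$
If $X_\alpha$ is the unitary FrFT of $x$, then (1) is the squared modulus of the Fourier transform (FT) of $|X_\alpha|^2$. This is the FrFT-based AF of [11]. The angle $\alpha=0$ gives the *zero-delay cut*. We call the angles in $(0,\pi)$ *oblique*.

The AF is unchanged by four *trivial ambiguities*:

- **T1** a constant phase $e^{i\phi}x(t)$;
- **T2** a translation $x(t-t_0)$;
- **T3** the reflection $x(-t)$;
- **T4** a modulation $e^{ibt}x(t)$.

We write $y\sim x$ if $y$ arises from $x$ by a composition of these.

## III. Problem Formulation

We ask when $A_y^\alpha=A_x^\alpha$ for finitely many $\alpha$ implies $y\sim x$.

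### A. Signal classes

**Definition 1.** A *pulse* is a nonzero compactly supported $x\in L^2(\mathbb R)$. We translate it so that $[0,T]$ is the smallest interval containing its support. The pulse

- is *analytic* if it is analytic on $[0,T]$;
- has *analytic edges* if it is analytic on $[0,\delta]$ and on $[T-\delta,T]$ for some $\delta>0$;
- is *regular* if $[0,T]$ splits into finitely many closed intervals, on each of which $x$ agrees a.e. with an analytic function without zeros;
- has *mirror edges* if $x(T-u)=ce^{ibu}x(u)$ for all small $u>0$, with constants $c\neq0$ and $b\in\mathbb R$.

A regular pulse may have jumps. A pulse with analytic edges is arbitrary away from its endpoints. The values $x(0)$ and $x(T)$ are one-sided limits.

### B. Uniqueness guarantees

**Theorem 1.** Let $\alpha_1,\dots,\alpha_5$ be any distinct oblique angles. Let $x$ and $y$ be analytic pulses with $x(0)x(T)\ne0$. If $A_y^{\alpha_j}=A_x^{\alpha_j}$ for $j=1,\dots,5$, then $y\sim x$.

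**Theorem 2.** For every regular pulse $x$ there is a Lebesgue null set $\mathcal N_x\subset(0,\pi)^5$ with the following property. If $(\alpha_1,\dots,\alpha_5)\notin\mathcal N_x$, and $y$ is a pulse with analytic edges such that $A_y^{\alpha_j}=A_x^{\alpha_j}$ for $j=1,\dots,5$, then $y\sim x$.

**Theorem 3.** Let $x$ be a regular pulse with mirror edges and constant modulus on $[0,T]$, and let $(\alpha_1,\dots,\alpha_5)\notin\mathcal N_x$. If any $y\in L^2(\mathbb R)$ satisfies $A_y^\alpha=A_x^\alpha$ for $\alpha\in\{0,\alpha_1,\dots,\alpha_5\}$, then $y\sim x$.

*Proof:* See Section IV-D. ∎

**Remark 1.** The set $\mathcal N_x$ does not depend on $y$. A single random draw of five angles therefore works almost surely for all members of any countable family of regular pulses. The angles may be drawn from an arbitrarily narrow sector.

**Remark 2.** The FT rotates the AF by $\pi/2$ and preserves the relation $\sim$. Hence Theorems 1–3 hold for band-limited signals, with the hypotheses placed on the spectra and all angles shifted by $\pi/2$.

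## IV. Recovery from the Edges Inward

### A. Edge coordinates

Let $x$ have analytic edges with $x(0)x(T)\neq0$. On $[0,T]$, put
$$p(u)=\frac{x(T-u)}{x(T)},\qquad q(u)=\frac{x(u)}{x(0)} .$$
Modulating $x$ by $e^{ibt}$ multiplies $p/q$ by $e^{-2ibu}$. We may therefore normalize so that
$$p(0)=q(0)=1,\qquad p'(0)-q'(0)\in\mathbb R. \tag{2}$$
For a *depth* $\varepsilon\in(0,T)$, define
$$a(\varepsilon,\omega)=\int_0^\varepsilon p(u)\overline{q(\varepsilon-u)}\,e^{i\omega(u-\varepsilon/2)}du. \tag{3}$$
Then $A_x(T-\varepsilon,\omega/2\pi)=|x(0)x(T)|^2|a(\varepsilon,\omega)|^2$. Reflection exchanges $p$ and $q$ and conjugates $a$.

Let $y$ have analytic edges and duration $T'$, and let it vanish to orders $m,m'$ at its endpoints. Along an oblique cut, $A_y$ vanishes for $\tau>T'$ and is asymptotic to $C(T'-\tau)^{2(m+m'+1)}$ as $\tau\uparrow T'$. One common oblique cut thus forces
$$T'=T,\qquad m=m'=0,\qquad |y(0)y(T)|=|x(0)x(T)|. \tag{4}$$
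We normalize $y$ in the same way and denote its functions by $\tilde p,\tilde q,\tilde a$. With $\kappa_j=-2\pi\cot\alpha_j$, equality of the cuts gives
$$|\tilde a(\varepsilon,\omega)|=|a(\varepsilon,\omega)|\quad\text{at }\ \omega=\kappa_j(T-\varepsilon),\quad j=1,\dots,5. \tag{5}$$

### B. Determination of the edges

For small real $\xi$ and functions on $[0,1]$, set
$$\langle f\rangle=\frac{\int_0^1f(s)e^{i\xi(s-1/2)}ds}{\int_0^1e^{i\xi(s-1/2)}ds},\qquad \operatorname{Cov}(f,g)=\langle fg\rangle-\langle f\rangle\langle g\rangle .$$
Let $E_n=s^n+(1-s)^n$ and $D_n=s^n-(1-s)^n$. The next lemma is uniform in $n$ and $l$, which is why the number of angles does not depend on the pulse.

**Lemma 1.** Let $n\ge l\ge1$ be integers and $N=n+l$. Each of the following lists of power series in $\xi$ is linearly independent modulo $\xi^5$:

1. $\langle E_N\rangle,\ \operatorname{Cov}(D_l,D_n)$;
2. $\langle E_N\rangle,\ \operatorname{Cov}(D_l,D_n),\ \operatorname{Cov}(E_l,E_n)$, if $l\ge2$;
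3. $\langle D_N\rangle,\ \operatorname{Cov}(D_l,E_n)$, if $n\ge2$;
4. $\langle D_N\rangle,\ \operatorname{Cov}(E_l,D_n)$, if $l\ge2$.

*Proof:* See Appendix A. ∎

**Proposition 1.** Let $(p,q)$ and $(\tilde p,\tilde q)$ be analytic near $0$ and satisfy (2). If (5) holds for five distinct $\kappa_j$ and all small $\varepsilon>0$, then $(\tilde p,\tilde q)$ equals $(p,q)$ or $(q,p)$ near $0$.

*Proof:* See Appendix B. ∎

### C. Continuation and edge regularity

**Proposition 2.** Let $x$ be regular. For almost every $(\kappa_1,\dots,\kappa_5)\in\mathbb R^5$, the following holds for all $\tilde p,\tilde q\in L^2(0,T)$. If $(\tilde p,\tilde q)=(p,q)$ near $0$ and (5) holds for $0<\varepsilon<T$, then $(\tilde p,\tilde q)$ equals $(p,q)$ or $(q,p)$ on $(0,T)$.

*Proof:* See Appendix C. ∎

**Proposition 3.** Let $x$ be a regular pulse with mirror edges and $|x|=1$ on $[0,T]$. If $y\in L^2(\mathbb R)$ shares with $x$ the zero-delay cut and the cuts at two distinct oblique angles, then $y$ is a pulse with analytic edges.

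*Proof:* See Appendix D. ∎

### D. Proofs of Theorems 1–3

In Theorem 1, Proposition 1 gives $\tilde q=q$ near $0$, after reflecting $y$ if necessary. By analyticity, $\tilde q=q$ on $[0,T]$. The normalized $y$ is thus a constant multiple of the normalized $x$, and the constant is unimodular by (4).

For Theorem 2, let $\mathcal N_x$ consist of the tuples with a repeated angle and those excluded by Proposition 2. Propositions 1 and 2 give $\tilde q=q$ on $(0,T)$ after a possible reflection, and we conclude as before.

Theorem 3 follows from Proposition 3 and Theorem 2 after scaling. ∎

## V. Waveform Examples

**Standard pulses:** An LFM pulse $e^{ikt^2}$ satisfies $x(T-u)/x(u)=e^{ikT^2}e^{-2ikTu}$, so it has mirror edges. Adding an analytic phase that is even about $T/2$ leaves this ratio unchanged, which covers the NLFM pulses of [11]. A pulse whose first and last chips are pure tones also has mirror edges. Theorem 3 thus applies to all phase-coded and frequency-hopping pulses with contiguous rectangular chips of equal amplitude, including Barker, Frank, and Costas waveforms.

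**Gaps:** The pulses $\mathbf 1_{[0,1]}+c\mathbf 1_{[3,4]}$ with $|c|=1$ all have the same AF, because their auto-terms and cross-terms occupy disjoint delays (cf. [6, Theorem D]). Hence Theorem 2 cannot be extended to all piecewise analytic pulses.

**Too few cuts:** The signals $x(t)$ and $\overline{x(t)}e^{-2\pi it^2\cot\alpha}$ always share their cuts at $0$ and $\alpha$. For $\alpha\neq\pi/2$, these two cuts cannot distinguish a rectangular pulse from an LFM pulse.

## VI. Summary

Five one-dimensional cuts of the AF magnitude identify every pulse in the classes of Theorems 1 and 2, among the competitors specified there. Five generic cuts and the zero-delay cut identify the standard constant-envelope pulses among all finite-energy signals. The number of FrFT angles therefore need not grow with code length or bandwidth. We have not shown that five is minimal, and we make no claim about stability under noise or exactness of a convex relaxation.

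## Appendix A: Proof of Lemma 1

### A. Preliminaries to the proof

Let $P_k$ be the Legendre polynomial evaluated at $2s-1$. Put $z=i\xi/2$ and $X_k=(2k+1)\langle P_k\rangle=O(z^k)$. Modulo $z^5$,
$$X_0=1,\quad X_1=z-\tfrac{z^3}{15},\quad X_2=\tfrac{z^2}3-\tfrac{2z^4}{63},\quad X_3=\tfrac{z^3}{15},\quad X_4=\tfrac{z^4}{105},$$
and therefore
$$X_1^2=3X_2-4X_4,\quad X_1X_2=5X_3,\quad X_1X_3=7X_4,\quad X_2^2=\tfrac{35}3X_4. \tag{6}$$
Every polynomial $f$ satisfies $\langle f\rangle=\sum_k\big(\int_0^1 fP_k\big)X_k$. For $f=(n+1)s^n$, the coefficients are
$$\lambda_k(n)=\frac{n(n-1)\cdots(n-k+1)}{(n+2)(n+3)\cdots(n+k+1)} .$$
They obey
$$\lambda_k(n+1)-\lambda_k(n)=\frac{k(k+1)}{(n+1)(n+2)}\lambda_k(n+1). \tag{7}$$
Write $u_k=\lambda_k(l)$, $v_k=\lambda_k(n)$, $w_k=\lambda_k(N)$, and
$$\mu(n)=\frac{\lambda_3(n)}{\lambda_1(n)}=\frac{(n-1)(n-2)}{(n+3)(n+4)} .$$
On the positive integers, $\mu$ is nondecreasing and $0\le\mu\le\lambda_2$.

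Let $m_k$ be the coefficients of the density $s^n(1-s)^l/B$, where $B=n!\,l!/(N+1)!$, and let $\rho=(n+1)(l+1)B/2$. With $b=s(1-s)$, we have $P_2=1-6b$, $P_3=(2s-1)(1-10b)$, and $P_4=1-20b+70b^2$. Beta integrals then give
$$\begin{aligned}
\eta&:=\rho(w_2-m_2)=\frac{3nl\,(n+1)!\,(l+1)!}{(N+3)!},\\
\eta_3&:=\rho(\mu(N)m_1-m_3)=\frac53\cdot\frac{n-l}{N+4}\,\eta,\\
\eta_4&:=\rho(w_4-m_4)=\frac{10}3\Big[1-\frac{7(nl+3N+5)}{2(N+4)(N+5)}\Big]\eta .
\end{aligned}$$
Since $nl\le N^2/4$, we have $nl+3N+5\le\frac3{10}(N+4)(N+5)$, so $\eta_4\ge-\eta/6$.

The formula for $\eta=\eta(n,l)$ is symmetric, and
$$\frac{\eta(n,l+1)}{\eta(n,l)}=\frac{(l+1)(l+2)}{l(N+4)}\le1 .$$
Hence $\eta\le\eta(1,1)=\frac1{10}$, and $\eta\le\eta(2,2)=\frac3{35}$ if $l\ge2$.

With $M^\pm=s^n(1-s)^l\pm s^l(1-s)^n$, we have
$$D_lD_n=E_N-M^+,\quad E_lE_n=E_N+M^+,\quad D_lE_n=D_N-M^-,\quad E_lD_n=D_N+M^- .$$
Multiply the four corresponding covariances by $-(n+1)(l+1)/4$. Then subtract multiples of $\langle E_N\rangle$ or $\langle D_N\rangle$ to remove $X_0$ or $X_1$. By (6), the results are, in the same order, $G_2X_2+G_4X_4$, $H_2X_2+H_4X_4$, $JX_3$, and $J'X_3$, where
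$$\begin{aligned}
G_2&=3u_1v_1-\eta, & G_4&=u_1v_1\big(7\mu(l)+7\mu(n)-4\big)-\eta_4,\\
H_2&=u_2+v_2-w_2+\eta, & H_4&=u_4+v_4-w_4+\tfrac{35}3u_2v_2+\eta_4,\\
J&=u_1\big(\mu(l)+5v_2-\mu(N)\big)-\eta_3, & J'&=v_1\big(\mu(n)+5u_2-\mu(N)\big)+\eta_3 .
\end{aligned}$$

### B. Proof of the lemma

*Item 1.* We have $G_2\ge\frac13-\frac1{10}>0$.

*Item 3.* Here $u_1\ge\frac13$ and $\mu(N)\le\mu(2n)\le2v_2$. Hence $J\ge v_2-\frac{n-1}{6(n+5)}>0$.

*Item 4.* The identity $1-\mu(n)=\frac{10(n+1)}{(n+3)(n+4)}$ gives $1-\mu(2n)>\frac12(1-\mu(n))$. Thus $\mu(N)-\mu(n)<\frac12\le5u_2$, and $J'>0$.

*Item 2.* Now $v_2\ge u_2\ge\frac1{10}$. We first show that
$$0\le H_2\le u_2. \tag{8}$$
By (7), $d_k:=\lambda_2(k+1)-\lambda_2(k)$ equals $\eta(k,1)$, so it is nonincreasing for $k\geq1$. The upper bound follows from $\eta\le d_n\le w_2-v_2$. For the lower bound there are three cases.

- If $l=2$, then $H_2=\frac{n(n-1)(n-2)(n+17)}{10(n+2)(n+3)(n+4)(n+5)}\ge0$.
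- If $l=n=3$, then $H_2=\frac{11}{420}$.
- If $l\ge3$ and $n\ge4$, compare $u_2=d_1+\dots+d_{l-1}$ with $w_2-v_2=d_n+\dots+d_{N-1}$. We have $d_1+d_2=\frac15>\frac{19}{105}=d_4+d_5+d_6$, and the remaining $l-3$ terms compare one by one. So $u_2\ge w_2-v_2$.

Next, for $n<k\le N\le 2n$,
$$\frac{\lambda_4(k)}{\lambda_2(k)}\le\frac{(2n-2)(2n-3)}{(2n+4)(2n+5)}\le v_2 .$$
Summing (7) gives $w_4-v_4\le\frac{10}3v_2(w_2-v_2)=\frac{10}3v_2(u_2+\eta-H_2)$. Also $\eta_4\ge-\frac53v_2\eta$ and $\eta\le\frac67u_2$. Therefore
$$H_4\ge v_2\big(\tfrac{25}3u_2-5\eta+\tfrac{10}3H_2\big)\ge v_2\big(4u_2+\tfrac{10}3H_2\big).$$
Since $u_1v_1\ge\frac14$, we have $G_2\ge\frac52u_1v_1$ and $G_4\le14v_2u_1v_1\le6v_2G_2$. Using (8),
$$G_2H_4-G_4H_2\ge G_2v_2\big(4u_2-\tfrac83H_2\big)>0 .$$
This proves item 2. ∎

## Appendix B: Proof of Proposition 1

Write $p=e^{S+Q}$ and $q=e^{S-Q}$, with $S(0)=Q(0)=0$. By (2), $Q'(0)$ is real. Put
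$$f_S(s)=S(\varepsilon s)+\overline{S(\varepsilon(1-s))},\qquad f_Q(s)=Q(\varepsilon s)-\overline{Q(\varepsilon(1-s))}.$$
With $\xi=\varepsilon\omega$, (3) gives
$$|a|=\varepsilon\,\frac{\sin(\xi/2)}{\xi/2}\,e^{L(\varepsilon,\xi)},\qquad L=\tfrac12\log\langle e^{f_S+f_Q}\rangle+\tfrac12\log\langle e^{f_S-f_Q}\rangle,$$
because the substitution $s\mapsto1-s$ shows that the two averages are conjugate. The function $L$ is analytic near $(0,0)$. Define $\tilde S,\tilde Q,\tilde L$ likewise, and let $\Delta=\tilde L-L$.

Let $l$ and $n$ be the vanishing orders of $\tilde Q+Q$ and $\tilde Q-Q$ at $0$. Exchanging $\tilde p$ and $\tilde q$ negates $\tilde Q$, so we may assume $1\le l\le n\le\infty$. Suppose $(\tilde S,\tilde Q)\ne(S,Q)$. Then
$$N=\min\{\operatorname{ord}(\tilde S-S),\,n+l\}$$
is finite.

*Step 1: the leading term.* In the cumulant expansion
$$\log\langle e^f\rangle=\langle f\rangle+\tfrac12\operatorname{Cov}(f,f)+\cdots,$$
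each term is a symmetric multilinear form. Only terms with an even number of factors $f_Q$ occur in $L$, and every factor is $O(\varepsilon)$.

Replacing $S$ by $\tilde S$ therefore changes $L$ by $\langle f_{\tilde S}-f_S\rangle+O(\varepsilon^{N+1})$. Next replace $Q$ by $\tilde Q$, and expand in $f^\pm=f_{\tilde Q}\pm f_Q$. Each term of the change has an odd number of factors $f^-$, hence also an odd number of factors $f^+$. It follows that
$$\Delta=\langle f_{\tilde S}-f_S\rangle+\tfrac12\operatorname{Cov}(f^+,f^-)+O(\varepsilon^{N+1})=\varepsilon^N\Delta_N(\xi)+O(\varepsilon^{N+1}).$$

*Step 2: $\Delta_N\not\equiv0$ modulo $\xi^5$.* Let $c_1+ic_2$ be the coefficient of $u^N$ in $\tilde S-S$. If $N<n+l$, it is nonzero and $\Delta_N=c_1\langle E_N\rangle+ic_2\langle D_N\rangle$. This has a nonzero constant or linear term.

If $N=n+l$, let $g_1+ig_2\neq0$ and $h_1+ih_2\neq0$ be the leading coefficients of $\tilde Q+Q$ and $\tilde Q-Q$. By (2), $g_2=0$ if $l=1$, and $h_2=0$ if $n=1$. The even and odd parts of $\Delta_N$ in $\xi$ are
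$$c_1\langle E_N\rangle+\tfrac12g_1h_1\operatorname{Cov}(D_l,D_n)-\tfrac12g_2h_2\operatorname{Cov}(E_l,E_n),$$
$$i\Big[c_2\langle D_N\rangle+\tfrac12g_1h_2\operatorname{Cov}(D_l,E_n)+\tfrac12g_2h_1\operatorname{Cov}(E_l,D_n)\Big].$$
Suppose both vanish modulo $\xi^5$. Items 1 and 2 of Lemma 1 give $g_1h_1=g_2h_2=0$. Then exactly one of $g_1h_2$ and $g_2h_1$ is nonzero, which contradicts item 3 or item 4.

*Step 3: five cuts.* Write $\Delta=\sum_{m\ge N}\sum_{k\ge0}c_{mk}\varepsilon^m\xi^k$, and let $K=\min\{m+k:c_{mk}\ne0\}$. By Step 2, $K\le N+4$. Hence
$$\Delta(\varepsilon,\varepsilon\omega)=\varepsilon^KR(\omega)+O(\varepsilon^{K+1}),$$
where $R$ is a nonzero polynomial of degree at most $K-N\le4$. Letting $\varepsilon\to0$ in (5) gives $R(\kappa_jT)=0$ at five distinct points, a contradiction. ∎

## Appendix C: Proof of Proposition 2

### A. Preliminaries to the proof

Let $r=p/q$, and let $\sigma\in[0,T]$ be maximal with $r=1$ on $(0,\sigma)$. Call $\varepsilon\in(0,T)$ a *mirror depth* if, for some unimodular $c$,
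$$\overline c\,r(u)=c\,\overline{r(\varepsilon-u)}\qquad\text{for a.e. }u\in(0,\varepsilon). \tag{9}$$
Every $\varepsilon\le\sigma$ is a mirror depth, and there we take $c=1$.

With $v=\varepsilon-u$, the functions $a$ and $\overline a$ are the integrals against $e^{i\omega(u-\varepsilon/2)}$ of
$$q(u)\overline{q(v)}\,r(u)\quad\text{and}\quad q(u)\overline{q(v)}\,\overline{r(v)}, \tag{10}$$
respectively. At a mirror depth, $b(\omega):=\overline c\,a(\varepsilon,\omega)$ is therefore real. It is analytic, is not identically zero, and tends to zero at infinity.

**Lemma 2.** There are at most countably many mirror depths $\varepsilon>\sigma$. At each of them, as $h\downarrow0$,
$$\operatorname{Im}\big(\overline c\,a(\varepsilon+h,\omega)\big)=h\beta(\omega)+o(h) \tag{11}$$
locally uniformly in $\omega$. Here $\beta(\omega)=\int_{[0,\varepsilon]}e^{i\omega(u-\varepsilon/2)}d\Lambda(u)$ for a finite measure $\Lambda$ whose restriction to $(0,\varepsilon)$ is
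$$\frac{\overline c}{2i}\,q(u+)\,\overline{q((\varepsilon-u)+)}\;dr(u). \tag{12}$$

*Proof:* If $\varepsilon$ and $\varepsilon+h$ are mirror depths, (9) gives $r(u+h)=c_hr(u)$ on $(0,\varepsilon)$ with $|c_h|=1$. Suppose this holds for arbitrarily small $h>0$. Then $r'/r$ is constant near $0$, so $r(u)=e^{ku}$ there. The number $k$ is imaginary because $|c_h|=1$, and real by (2). So $k=0$ and $c_h=1$ for small $h$. Periodicity gives $r=1$ on $(0,\varepsilon)$, that is, $\varepsilon\le\sigma$. Mirror depths beyond $\sigma$ are thus isolated from the right, and hence countable.

By (10), the left side of (11) is the transform of
$$\tfrac1{2i}\,q(u)\overline{q(v)}\,\big[\overline c\,r(u)-c\,\overline{r(v)}\big],\qquad u+v=\varepsilon+h .$$
For $u>h$, the bracket equals $\overline c\,[r(u)-r(u-h)]$ by (9). Divide by $h$. Since $q$ and $r$ are piecewise analytic, the resulting functions are bounded in $L^1$ and converge weakly as measures. The limit is (12) together with possible atoms at $0$ and $\varepsilon$. ∎

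Put $\theta=\omega\varepsilon/2$. To each depth we attach a compact family of real *test functions* of $\omega$. If $\varepsilon$ is not a mirror depth, these are
$$\Phi=\operatorname{Re}\big(\overline{a(\varepsilon,\omega)}\,(\phi e^{i\theta}+\overline\gamma e^{-i\theta})\big),\qquad|\phi|^2+|\gamma|^2=1, \tag{13}$$
with $\phi,\gamma\in\mathbb C$. If $\varepsilon$ is a mirror depth, they are
$$\Phi=b\operatorname{Re}(se^{i\theta})+\big[\lambda\beta+\lambda'\operatorname{Im}(d'e^{i\theta})\big]\operatorname{Im}(de^{i\theta}), \tag{14}$$
with $s\in\mathbb C$, $|d|=|d'|=1$, $\lambda,\lambda'\ge0$, and $|s|^2+\lambda^2+\lambda'^2=1$. In (14) we require $\lambda=0$ when $\varepsilon\le\sigma$, and $d'=d$ when $\varepsilon\ne\sigma$.

**Lemma 3.** No test function vanishes identically.

*Proof:* In (13), $2\Phi$ is the sum of $e^{i\theta}(\phi\overline a+\gamma a)$ and its conjugate. These are transforms of functions supported in $[0,\varepsilon]$ and $[-\varepsilon,0]$. So $\Phi\equiv0$ implies $\phi\overline a+\gamma a\equiv0$. Then $|\phi|=|\gamma|$, and (10) makes $\varepsilon$ a mirror depth, a contradiction.

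Suppose (14) vanishes identically. If $\lambda=0$, letting $\omega\to\infty$ gives $\lambda'=0$ and then $s=0$, which is impossible. If $\lambda>0$, then $\varepsilon>\sigma$. Take the inverse transform and restrict it to the open interval $(0,\varepsilon)$. The $\lambda'$ term drops out, since it contributes only atoms at $0$ and $\pm\varepsilon$. By (10), (12), and the lower bound on $|q|$, what remains says that $dr=kr\,du$ for a constant $k$. So $r=e^{ku}$ on $(0,\varepsilon)$. By (9), $k$ is imaginary, and by (2) it is real. Hence $r=1$ on $(0,\varepsilon)$, contradicting $\varepsilon>\sigma$. ∎

The next lemma is a parameter count in the spirit of [17].

**Lemma 4.** For almost every $(\kappa_1,\dots,\kappa_5)$, no test function at any depth $\varepsilon$ vanishes at all five points $\kappa_j(T-\varepsilon)$.

*Proof:* The family (13), and the family (14) for $\varepsilon<\sigma$, have three real parameters besides $\varepsilon$. At each of the countably many remaining depths, (14) has four. Since $p$ and $q$ have bounded variation, $a$ and its $\omega$-derivatives are Lipschitz in $\varepsilon$, locally uniformly in $\omega$.

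Regard the test functions as functions of $\kappa=\omega/(T-\varepsilon)$. They then fall into countably many families $\Phi_t(\kappa)$, with $t$ in a subset of $\mathbb R^4$, whose $\kappa$-derivatives are Lipschitz in $t$, locally uniformly in $\kappa$.

Suppose $\Phi_t(\kappa_j)=0$ for all $j$. By Lemma 3 and analyticity, $\kappa_j$ is a simple zero of some derivative $\Phi_t^{(k_j)}$. Choose intervals $I_j\ni\kappa_j$ with rational endpoints and an integer $K$ such that $|\Phi_t^{(k_j+1)}|\ge1/K$ on $I_j$. There are countably many choices of the family and of $(k_j,I_j,K)$. If $(t,\kappa)$ and $(t',\kappa')$ share a choice, then
$$|\kappa_j-\kappa_j'|\le K\big|\Phi_t^{(k_j)}(\kappa_j')-\Phi_{t'}^{(k_j)}(\kappa_j')\big|\le C|t-t'| .$$
The bad tuples thus lie in countably many Lipschitz images of subsets of $\mathbb R^4$, which are null in $\mathbb R^5$. ∎

### B. Proof of the proposition

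Fix a tuple given by Lemma 4. Let $\varepsilon_0>0$ be the largest depth up to which $(\tilde p,\tilde q)$, in one of its two orders, agrees with $(p,q)$, and fix that order. Suppose $\varepsilon_0<T$. We show that the agreement extends further.

By compactness, all test functions at depth $\varepsilon_0$ satisfy
$$\max_j|\Phi(\kappa_j(T-\varepsilon_0))|\ge1/C. \tag{15}$$
Let $\varepsilon=\varepsilon_0+h$, where $0<h<\varepsilon_0$ is so small that $p$ and $q$ are analytic on $[0,h]$. The differences $f=\tilde p-p$ and $g=\tilde q-q$ vanish on $(0,\varepsilon_0)$, so their product does not contribute to $\tilde a$. Thus
$$\tilde a-a=e^{i\theta}F+\overline{e^{i\theta}G}, \tag{16}$$
$$F=\int_0^hf(\varepsilon-v)k_q(v)\,dv,\qquad G=\int_0^hg(\varepsilon-v)k_p(v)\,dv,$$
where $k_q(v)=\overline{q(v)}e^{-i\omega v}$ and $k_p(v)=\overline{p(v)}e^{-i\omega v}$.

By the *primitive* of $f$ we mean $F_0(h)=\int_{\varepsilon_0}^{\varepsilon_0+h}f$. It is continuous and tends to $0$ with $h$. Integration by parts gives
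$$F=F_0(h)+\int_0^hF_0(h-v)k_q'(v)\,dv=F_0(h)+O(h\|F_0\|_h), \tag{17}$$
and likewise for $G$ and its primitive $G_0$. In each case below, we freeze the coefficients of (5) at $\varepsilon_0$, recognize the main term as a multiple of a test function, and apply (15). All limits are as $h\downarrow0$.

*Case 1: $\varepsilon_0$ is not a mirror depth.* Equation (5) reads
$$2\operatorname{Re}\big(\overline a(\tilde a-a)\big)+|\tilde a-a|^2=0 .$$
By (13) and (15)–(17), $|F_0|+|G_0|\le o(1)(\|F_0\|_h+\|G_0\|_h)$. Taking suprema gives $F_0=G_0=0$ for small $h$.

*Case 2: $\varepsilon_0\le\sigma$.* Let $a^\circ$ be the function (3) of the pair $(\frac{p+q}2,\frac{p+q}2)$. It is real, and it equals $b$ at depth $\varepsilon_0$. Write $\mathcal Kw=e^{i\theta}\int_0^hw(\varepsilon-v)k_p(v)\,dv$. Applying (16) relative to this symmetric pair gives
$$a=a^\circ+i\operatorname{Im}\mathcal K(p-q),\qquad \tilde a=a^\circ+\operatorname{Re}\mathcal K(f+g)+i\operatorname{Im}\mathcal K(\tilde p-\tilde q).$$
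With $w^\pm=(\tilde p-\tilde q)\pm(p-q)$, equation (5) becomes
$$\big[2a^\circ+\operatorname{Re}\mathcal K(f+g)\big]\operatorname{Re}\mathcal K(f+g)+\operatorname{Im}\mathcal Kw^+\,\operatorname{Im}\mathcal Kw^-=0 .$$
Let $U$ and $V^\pm$ be the primitives of $f+g$ and $w^\pm$. If $\varepsilon_0<\sigma$, then $V^+=V^-$ for small $h$, as (14) requires. By (14), (15), and (17),
$$|U|+|V^+V^-|\le o(1)\big(\|U\|_h+\|V^+\|_h\|V^-\|_h\big).$$
Absorbing $\|U\|_h$, we obtain for all small $h$
$$\|U\|_h+|V^+(h)V^-(h)|\le\tfrac1{20}\|V^+\|_h\|V^-\|_h. \tag{18}$$
If $\varepsilon_0<\sigma$, this forces $V^\pm=U=0$, so $f=g=0$ slightly beyond $\varepsilon_0$.

Now let $\varepsilon_0=\sigma$. Just to the right of $\sigma$, the function $p-q$ is analytic and not identically zero. Hence $W=|V^+-V^-|$ is positive and increasing for small $h>0$.

Let $m=\max(\|V^+\|_h,\|V^-\|_h)$. At a point where one of the two functions has modulus $m$, (18) bounds the other by $m/20$. So $m\le2W(h)$, and (18) gives $|V^+V^-|\le W^2/5$. Equality $|V^+|=|V^-|$ would make this product at least $W^2/4$. By continuity, the same one of the two is the larger for all small $h>0$.

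Exchanging $\tilde p$ and $\tilde q$ preserves the agreement on $(0,\sigma)$ and sends $V^\pm$ to $-V^\mp$. We may thus assume that $V^+$ is the larger, so that $|V^+|\ge W/2\ge\|V^+\|_h/4$. Then (18) gives $|V^-|\le\|V^-\|_h/5$. Hence $V^-=U=0$, and again $f=g=0$ slightly beyond $\varepsilon_0$.

*Case 3: $\varepsilon_0>\sigma$ is a mirror depth.* Put $Y=\overline cF+cG$ and $Z=\overline cF-cG$. By (16), equation (5) reads
$$\big[2\operatorname{Re}(\overline ca)+\operatorname{Re}(e^{i\theta}Y)\big]\operatorname{Re}(e^{i\theta}Y)+\big[2\operatorname{Im}(\overline ca)+\operatorname{Im}(e^{i\theta}Z)\big]\operatorname{Im}(e^{i\theta}Z)=0. \tag{19}$$
Define
$$V=\overline cF_0-cG_0,\qquad U=\overline cF_0+cG_0+\tfrac12\big(q'(0)-p'(0)\big)\int_0^hV .$$
By (2), $(k_q-k_p)'(v)=q'(0)-p'(0)+O(v)$, and the constant term does not depend on $\omega$. The exact formula in (17) therefore yields
$$Y=U+O(h\|U\|_h+h^2\|V\|_h),\qquad Z=V+O(h\|U\|_h+h\|V\|_h).$$
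Let $M(h)=\|U\|_h+h\|V\|_h+\|V\|_h^2$. By (11), the left side of (19) is
$$2b\operatorname{Re}(Ue^{i\theta})+\big[2h\beta+\operatorname{Im}(Ve^{i\theta})\big]\operatorname{Im}(Ve^{i\theta})+o(1)M(h),$$
with the coefficients frozen at $\varepsilon_0$. Then (14) and (15) give
$$|U|+h|V|+|V|^2\le M(h)/4$$
for small $h$. Since $M$ is nondecreasing, $\|U\|_h\le M(h)/4$. At any small $h$ with $|V(h)|=\|V\|_h$, we get $M(h)\le M(h)/2$. Hence $V=0$ near $0$, and then $U=0$. So $F_0=G_0=0$ for small $h$.

Each case contradicts the maximality of $\varepsilon_0$. ∎

## Appendix D: Proof of Proposition 3

*Step 1: the envelope.* We use the classical zero argument for Fourier PR [18]. The zero-delay cut shows that $|y|^2$ and $\mathbf 1_{[0,T]}$ have the same autocorrelation. Since $|y|^2\ge0$, it has compact support. Its FT $Y$ is entire of exponential type, and
$$Y(z)\overline{Y(\overline z)}=\Big(\frac{\sin\pi Tz}{\pi z}\Big)^2 .$$
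Thus $Y$ has exactly the simple real zeros of the sinc function. By Hadamard factorization, $|y|^2=\mathbf 1_{[0,T]}$ after a translation.

*Step 2: a variance identity.* Mirror edges and (2) give $p=q=e^{i\varphi}$ near $0$, with $\varphi$ real and analytic. Define the unimodular functions
$$f(u)=y(T-u)/p(u),\qquad g(u)=\overline{y(u)/q(u)} .$$
Let $\mathbb E$ be the average over $u\in[0,\varepsilon]$. Put
$$z=f(u)g(\varepsilon-u),\quad c(\varepsilon)=\mathbb Ez,\quad V(\varepsilon)=\mathbb E|z-c|^2=1-|c|^2,\quad\psi=\operatorname{Im}(\overline cz).$$
For $j=1,2$, the function
$$\theta_j=\varphi(u)-\varphi(\varepsilon-u)+\kappa_j(T-\varepsilon)(u-\varepsilon/2)$$
is odd about $\varepsilon/2$, is $O(\varepsilon)$, and has bounded derivative. The cuts say that
$$|\mathbb E\,ze^{i\theta_j}|=\mathbb E\cos\theta_j=1-O(\varepsilon^2).$$
So $ze^{i\theta_j}$ has variance $O(\varepsilon^2)$, and hence $V=O(\varepsilon^2)$.

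Now write $\mathbb E\,ze^{i\theta_j}=c\,\mathbb E\cos\theta_j+\mathbb E[(z-c)(e^{i\theta_j}-1)]$ and take the squared modulus. Using $2\operatorname{Re}(\overline c(z-c))=V-|z-c|^2$, we obtain
$$V+2\,\mathbb E[\psi\sin\theta_j]=O(\varepsilon^2V),\qquad j=1,2. \tag{20}$$

*Step 3: $f$ and $g$ have limits in mean at $0$.* This is an approximate-homomorphism argument of the kind used in linearity testing [19]. We have
$$\iint_{u,v\ge0,\ u+v\le\varepsilon}|f(u)g(v)-c(u+v)|^2\,du\,dv=\int_0^\varepsilon sV(s)\,ds=O(\varepsilon^4). \tag{21}$$
For $0\le h\le\varepsilon$, both $f(u+h)g(v)$ and $f(u)g(v+h)$ are therefore within $O(\varepsilon)$ of $c(u+v+h)$ in root mean square over $[0,\varepsilon]^2$. Multiplying by $\overline{f(u)g(v)}$ and averaging over $v$ gives
$$\mathbb E|f(u+h)-\chi_\varepsilon(h)f(u)|^2=O(\varepsilon^2),\qquad\chi_\varepsilon(h)=\mathbb E\big[g(u+h)\overline{g(u)}\big]. \tag{22}$$
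The function $\chi_\varepsilon$ is continuous, with $\chi_\varepsilon(0)=1$. For $h\le\varepsilon/2$, (22) implies
$$\chi_{\varepsilon/2}(h)=\chi_\varepsilon(h)+O(\varepsilon),\qquad\chi_\varepsilon(2h)=\chi_\varepsilon(h)^2+O(\varepsilon).$$
Let $e_k=\sup_{h\le2^{-k}}|\chi_{2^{-k}}(h)-1|$. Telescoping the first relation gives, for $k\geq m$,
$$e_k\le C2^{-m}+\sup_{h\le2^{-k}}|\chi_{2^{-m}}(h)-1|,$$
so $e_k\to0$. The two relations then give $e_{k+1}\le\frac23e_k+C2^{-k}$ for large $k$, so $\sum e_k<\infty$.

By (22), the standard deviation of $f$ on $[0,2^{-k}]$ is $O(e_k+2^{-k})$. This is summable, so $\mathbb E|f-f_0|^2\to0$ for a unimodular constant $f_0$. The same holds for $g$ by symmetry. Constant phases do not affect $V$ or $\psi$, so we may assume that both limits are $1$. Then $c(\varepsilon)\to1$.

*Step 4: linearization.* Let $\phi_1$ and $\phi_2$ be the principal arguments of $f$ and $g$, and put
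$$\vartheta=\phi_1(u)+\phi_2(\varepsilon-u)-\operatorname{Arg}c(\varepsilon),$$
so that $\psi=|c|\sin\vartheta$. We claim that, for small $\varepsilon$,
$$\mathbb E|\psi-\vartheta|\le C\|V\|_\varepsilon. \tag{23}$$
Where $|\phi_1(u)|\le1$ or $|\phi_2(\varepsilon-u)|\le1$, we have $|\vartheta|\le5<2\pi$. There $|\vartheta|\le C|z-c|$, and so $|\psi-\vartheta|\le C|z-c|^2+V$.

The remaining set has measure at most $|\mathcal B_1|+|\mathcal B_2|$, where $\mathcal B_k=\{u\le\varepsilon/2:|\phi_k(u)|>1\}$. For small $\varepsilon$, at least half of the points $v\le\varepsilon/2$ have $|g(v)-1|\le\frac14$, and $|c-1|\le\frac14$ on $(0,\varepsilon]$. For such $v$ and $u\in\mathcal B_1$, we have $|f(u)g(v)-c(u+v)|\ge\frac25$. The first equality in (21) then gives $|\mathcal B_1|\le C\varepsilon\|V\|_\varepsilon$, and likewise for $\mathcal B_2$. Since $\psi-\vartheta$ is bounded, (23) follows.

*Step 5: the variance vanishes.* Let $D(\varepsilon)=\int_0^\varepsilon(\phi_1-\phi_2)$ and $H(\varepsilon)=\int_0^\varepsilon D$. By Step 3, $D=o(\varepsilon)$. If $k$ is odd about $\varepsilon/2$ and $|k'|\le K$, then (23) and integration by parts give
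$$\mathbb E[\psi k]=\frac1\varepsilon\Big(D(\varepsilon)k(\varepsilon)-\int_0^\varepsilon Dk'\Big)+O(\varepsilon K\|V\|_\varepsilon). \tag{24}$$
The first term on the right is $O(K\|D\|_\varepsilon)$. Taking $k=\sin\theta_1$ and using (20), we get $\|V\|_\varepsilon\le C\|D\|_\varepsilon$ for small $\varepsilon$.

Next subtract the two equations (20). We have
$$\sin\theta_1-\sin\theta_2=(\kappa_1-\kappa_2)(T-\varepsilon)(u-\varepsilon/2)+k(u),$$
with $k$ odd about $\varepsilon/2$ and $k'=O(\varepsilon^2)$. Let $M(\varepsilon)=\sup_{0<s\le\varepsilon}|D(s)|/s$. Then (24) yields
$$|D-2H/\varepsilon|\le C\varepsilon\|D\|_\varepsilon\le C\varepsilon^2M(\varepsilon).$$
This says that $|(H/\varepsilon^2)'|\le CM$. Since $H/\varepsilon^2\to0$, we get $|H|\le C\varepsilon^3M$, and hence $|D|\le C\varepsilon^2M$. So $M\le C\varepsilon M$, which forces $D=V=0$ for small $\varepsilon$.

The error in (21) and (22) now vanishes for small $\varepsilon$. Thus $f(u+h)=\chi(h)f(u)$ for a continuous, locally multiplicative $\chi$, so $f$ is a constant times an exponential near $0$. The same holds for $g$. Hence $y$ has analytic edges. ∎
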